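# Dynamic consistency with vacuous belief excludes trade-offs in continuous monotone decision models

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision tree is folded back by passing a value from each subtree to its parent. Giang determined how this can be done under vacuous belief when the value is one number. Here the value is a vector of $d$ numbers, and the belief is any member of an uncertainty framework that allows an independent, completely unknown variable to be adjoined. Every unanimous, label-invariant, continuous, monotone and sequentially consistent certainty equivalence operator is shown to be ordinal. Whether one of its components reaches a given level is decided by comparing each input with finitely many thresholds, whose number is bounded in terms of $d$ alone. Hence no component trades one input off against another. Under one further axiom, the operators for vacuous belief are completely characterized in every dimension.

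## 1 INTRODUCTION

An agent that plans by folding back a decision tree replaces each subtree with a short summary. For a Bayesian agent the summary is an expected utility, and the law of iterated expectation guarantees that nothing is lost. Belief functions, sets of probabilities and possibility measures can also express ignorance. The question is which summaries remain available to an agent that uses them.

Giang [8] observed that any such agent must be able to fold back when its belief is vacuous. He proved that a continuous monotone certainty equivalent with this property returns the median of the worst outcome, the best outcome and a fixed anchor. In particular, Hurwicz's weighted average of the worst and best outcomes is excluded. He proposed this result as a test for decision models in general.

Two ways around the result suggest themselves. The first is to carry more than one number. Hurwicz's criterion can be computed by carrying the worst and the best outcome separately. Pairs of numbers serve as utilities in [4, 9], and problems with several attributes or agents have vector outcomes from the start. The second is to accept a crude rule at vacuous belief and use a quantitative rule when the belief is informative.

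I show that neither device lets the propagated values trade off gains against losses. Suppose that the framework allows an independent vacuous variable to be adjoined, and that the operator is unanimous, label-invariant, continuous, monotone and sequentially consistent. Then for every belief, every component of the certainty equivalent is governed by finitely many thresholds at each level (Theorem 1). A criterion computed from such an operator, through a continuous monotone encoding of outcomes, needs at least $n$ numbers if it responds strictly to $n$ states (Corollary 2).

The theorem does not reduce to the scalar case, because the components can interact. One attribute can determine how optimistic the agent is about another. Under a decomposability axiom I describe all such interactions for vacuous belief (Theorem 2). The anchor is then accompanied by two networks on the set of attributes.

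## 2 FRAMEWORKS THAT CONTAIN IGNORANCE

An *uncertainty framework* assigns a set of beliefs to each finite nonempty state space $\Omega$. They may be plausibility measures in Halpern's sense [10], but their internal form plays no role here. Beliefs can be relabeled along bijections. A belief $\Delta$ has a *restriction* $\Delta^{\mathcal H}$ to each partition $\mathcal H$ and a *conditional* $\Delta_A$ on each nonempty event $A$. Where ordinary conditioning is undefined, I take the conditional to be vacuous.

The first assumption comes from [8].

**Assumption 1** *Each state space has a vacuous belief. Relabelings, restrictions and conditionals of vacuous beliefs are vacuous.*

The second says that the agent can take into account an unrelated binary variable about which it knows nothing.

**Assumption 2** *For each belief $\Delta$ on a two-element space $\Omega$ there is a belief on $\Omega\times\{0,1\}$ such that*

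*(i) its restriction to the rows $\{\omega\}\times\{0,1\}$ is $\Delta$, and its conditional on each row is vacuous;*

*(ii) its restriction to the columns $\Omega\times\{b\}$ is vacuous, and its conditional on each column is $\Delta$.*

All three frameworks compared in [8] satisfy this assumption with the following conditioning rules.

- For belief functions with Dempster's conditioning, replace each focal set $A$ by $A\times\{0,1\}$.
- For possibility measures with quantitative or ordinal conditioning, put $\pi(\omega,b)=\pi(\omega)$.
- For closed convex sets of probabilities, with Bayes' rule applied to each member for which it is defined, take the convex hull of the products $P\otimes Q$ with $P\in\Delta$ and $Q$ arbitrary.

## 3 DECISION WITH SEVERAL ATTRIBUTES

The outcome space is $X=[0,1]^d$. Its coordinates are called *attributes*. The symbols $\le,\wedge,\vee$ denote the coordinatewise order, minimum and maximum. A *box* is a set $[p,q]=\{x\mid p\le x\le q\}$ with $p\le q$. The point $(r,x_{-j})$ is $x$ with attribute $j$ replaced by $r$.

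An *act* is a map $f:\Omega\to X$. A *certainty equivalence (ce) operator* assigns a value $\mathcal E(\Delta,f)\in X$ to each belief and act. I consider five properties.

**Invariance** Relabeling the states in both $\Delta$ and $f$ leaves the value unchanged.

**Unanimity** The constant act $x$ has value $x$.

**Monotonicity** If $f\le f'$ in every state, then $\mathcal E(\Delta,f)\le\mathcal E(\Delta,f')$.

**Continuity** $\mathcal E(\Delta,f)$ is continuous in $f$.

**Sequential consistency** For every partition $\mathcal H$,

$$\mathcal E(\Delta,f)=\mathcal E\big(\Delta^{\mathcal H},\,(\mathcal E(\Delta_A,f|_A))_{A\in\mathcal H}\big).\tag{1}$$

No continuity in the belief is required. The Range property of [8], by which only extreme outcomes matter, is not assumed either.

**Definition 1** *A* fold *is a continuous, nondecreasing, idempotent, commutative and associative binary operation on a cube.*

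**Lemma 1** *Suppose Assumption 1 and the five properties hold. Let $x*y$ be the value of the two-state act $(x,y)$ under vacuous belief. Then $*$ is a fold, and under vacuous belief an act with outcome set $A$ has value $\mathcal E_V(A)$, the $*$-product of the elements of $A$.*

*If Assumption 2 also holds and $\Delta$ has two states, then $h(x,y)=\mathcal E(\Delta,(x,y))$ satisfies*

$$h(x*x',\,y*y')=h(x,y)*h(x',y').\tag{2}$$

**Proof:** Invariance gives commutativity and Unanimity gives idempotence. Applying (1) to two partitions of a three-state space gives associativity. Splitting off one state at a time gives the product formula. For (2), take the belief of Assumption 2 and the act with rows $(x,x')$ and $(y,y')$. Apply (1) once by rows and once by columns. ∎

Fix a fold and write $x\sqsubseteq y$ if $x*y=y$. This is a partial order in which $x*y$ is the least upper bound of $x$ and $y$. Monotonicity and idempotence give

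$$x\wedge y\le x*y\le x\vee y.\tag{3}$$

So every box is closed under $*$. In particular, fixing some attributes leaves a fold on a cube of lower dimension. The reflection $x\mapsto\mathbf 1-x$ turns folds into folds, so each statement below has a dual.

**Lemma 2**

*(a) A box $B=[p,q]$ has a $\sqsubseteq$-greatest element, $\operatorname{top}B=p*q$. It is also the top of every sub-box that contains it.*

*(b) If $w\le x,y$ and $w\sqsubseteq x,y$, then $x*y=x\vee y$.*

*(c) Let $z=\operatorname{top}[p,q]$. If $z_j>p_j$, then lowering $p_j$ does not change the top. If $z_j<q_j$, then raising $q_j$ does not change it.*

*(d) Let $c$ be attribute $j$ of the top of the box obtained from $[p,q]$ by extending side $j$ to $[0,1]$. Then $(p*q)_j=\operatorname{med}(p_j,c,q_j)$.*

**Proof:** (a) For $x\in B$, the product $x*(p*q)$ lies between $p*(p*q)$ and $q*(p*q)$. Both equal $p*q$.

(b) We have $x*y\ge x*w=x$, and likewise $x*y\ge y$. Now use (3).

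(c) Let $z(r)$ be the top when $p_j$ is replaced by $r\le p_j$. If $z_j(r)\ge p_j$, then $z(r)=z$ by (a). So the continuous function $z_j(r)$ takes only the value $z_j$ and values below $p_j$. Since $z_j>p_j$, it is constant, and $z(r)=z$ throughout. The second claim is dual.

(d) If $p_j\le c\le q_j$, use (a). Suppose $c>q_j$ and $z_j<q_j$. By (c), raising $q_j$ to $1$ leaves the top at $z$. By (a), attribute $j$ of this top is $c$, a contradiction. The case $c<p_j$ is dual. ∎

For $d=1$, part (d) is the median formula of Fung and Fu [7] and Giang [8].

## 4 DYNAMIC CONSISTENCY EXCLUDES TRADE-OFFS

**Theorem 1** *For each $d$ there is a number $N(d)$ with the following property. Let a framework satisfy Assumptions 1 and 2, and let $\mathcal E$ have the five properties of section 3. Fix a belief $\Delta$ on $\Omega$, an attribute $i$ and a level $t$. Then there are sets $T_{\omega j}\subset[0,1]$, each with at most $N(d)$ elements, such that the truth of*

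$$\mathcal E_i(\Delta,f)\ge t$$

*depends only on which of the comparisons $f_j(\omega)\ge r$ hold, for $\omega\in\Omega$, $j\le d$ and $r\in T_{\omega j}$. For vacuous belief the thresholds depend on neither $\omega$ nor $\Omega$.*

The proof reduces a trade-off among many inputs to one between two inputs, and then to one involving tops of boxes. The last kind is excluded by a configuration in three attributes.

For a set $F$ of attributes and $u\in[0,1]^F$, let $s_F(u)$ be the top of the *fiber* $\{x\mid x_F=u\}$. The map $s_F$ is continuous and nondecreasing. For $u\le v$,

$$s_F(u)*s_F(v)=\operatorname{top}\{x\mid u\le x_F\le v\},\tag{4}$$

because the left side belongs to this box and is $\sqsupseteq$ its least and greatest corners.

For $j\in F$, the *anchor* $c_j(u)$ is attribute $j$ of $s_{F\setminus\{j\}}(u_{-j})$. It is nondecreasing in $u$ and does not depend on $u_j$. Attribute $j$ *rises* on a box $R\subseteq[0,1]^F$ if $u_j\le c_j(u)$ throughout $R$. It *falls* if $u_j\ge c_j(u)$ throughout $R$. Let $u\le v$ be points of $R$ that differ only in attribute $j$. By (4) and Lemma 2(a, d),

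$$s_F(u)\sqsubseteq s_F(v)\ \text{ if $j$ rises},\qquad s_F(v)\sqsubseteq s_F(u)\ \text{ if $j$ falls}.\tag{5}$$

**Lemma 3** *If all attributes of $F$ rise on $R$, then for $u,v\in R$*

$$s_F(u)*s_F(v)=s_F(u)\vee s_F(v)=s_F(u\vee v).$$

*If all of them fall, the same holds with $\wedge$ in place of $\vee$.*

**Proof:** Write $s=s_F$ and $w=u\vee v$. By (5), $s(u\wedge v)\sqsubseteq s(u),s(v)$. So Lemma 2(b) shows that $m=s(u)*s(v)$ equals $s(u)\vee s(v)$. It lies in the fiber over $w$.

Let $\underline u$ and $\overline u$ be the least and greatest corners of the fiber over $u$. By (3) and the inequality $\overline u*\overline v\ge m$, we have $\overline u*\overline v=\overline w$. Since $\overline u\sqsubseteq s(u)$ and $\overline v\sqsubseteq s(v)$, it follows that $\overline w\sqsubseteq m$. Hence

$$m=m*\overline w\ \ge\ \underline w*\overline w=s(w)\ \ge\ s(u)\vee s(v)=m.$$

The other case is dual. ∎

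The next notion is a finite witness of a trade-off.

**Definition 2** *A* ladder *of length $n$ for a planar set $V$ consists of numbers $\alpha_1<\dots<\alpha_n$ and $\beta_1>\dots>\beta_n$ such that $(\alpha_k,\beta_l)\in V$ iff $k\ge l$.*

Any subset of the indices gives a ladder. Exchanging the two coordinates and reversing the indices also gives a ladder.

**Lemma 4** *Let $|F|=2$. The indices of a ladder in $[0,1]^F$ split into at most three consecutive runs such that each attribute rises or falls on the rectangle spanned by each run.*

**Proof:** The sequence $\alpha_k-c_1(\beta_k)$ increases and the sequence $\beta_k-c_2(\alpha_k)$ decreases. Cut where either changes sign. On the rectangle spanned by a run, $\alpha-c_1(\beta)$ and $\beta-c_2(\alpha)$ take their extreme values at the first and last points of the run. ∎

An *upper set* is a set that contains $y$ whenever it contains some $x\le y$. Every point of a closed upper set in a cube lies above a minimal point of that set. A *planar section* is obtained by fixing all but two coordinates.

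**Lemma 5** *There is a positive integer $\rho(m,k)$ such that a closed upper set $V$ in a cube of dimension at most $m$ has at most $\rho(m,k)$ minimal points, provided no planar section has a ladder of length $k$.*

**Proof:** Suppose there are sufficiently many minimal points. Ramsey's theorem [14] gives a long sequence $v^1,v^2,\dots$ of them along which each coordinate is constant, strictly increasing or strictly decreasing. Let $I$ and $D$ be the sets of increasing and decreasing coordinates. Both are nonempty because the points are incomparable.

For an injective assignment $\kappa$ of indices to $I\cup D$, let $v(\kappa)$ have coordinate $v_j^{\kappa(j)}$ for $j\in I\cup D$, and the constant values elsewhere. Color each set of $|I\cup D|$ indices by the collection of its arrangements for which $v(\kappa)\in V$. Ramsey's theorem gives a subsequence of length $m+2k$ on which membership of $v(\kappa)$ in $V$ depends only on the order that $\kappa$ induces on $I\cup D$. Renumber this subsequence.

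If all of $I$ precedes all of $D$, then $v(\kappa)$ is below a minimal point and differs from it, so $v(\kappa)\notin V$. If all of $D$ precedes all of $I$, then $v(\kappa)$ is above a minimal point, so $v(\kappa)\in V$. Pass from the first order to the second by adjacent swaps, each moving some $j'\in D$ in front of some $j\in I$. One of these swaps leads from outside $V$ to inside.

Fix the indices of the other coordinates so as to leave a gap $r+1,\dots,r+2k$ at the position of this pair. Then $\alpha_l=v_j^{r+2l}$ and $\beta_l=v_{j'}^{r+2l-1}$ form a ladder of length $k$ in a planar section. ∎

The central step is the following.

**Lemma 6** *Let $|F|=2$. For any $i$ and $t$, the set $V=\{u\mid s_F(u)_i\ge t\}$ has no ladder of length $7$.*

**Proof:** If $i\in F$, membership depends on one coordinate, and there is no ladder of length 2. So let $F=\{1,2\}$ and $i=3$. By Lemma 4 it suffices to exclude a ladder of length 3 on whose rectangle each attribute rises or falls.

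Suppose both rise. The points $(\alpha_1,\beta_2)$ and $(\alpha_2,\beta_3)$ are outside $V$ and their maximum is inside, contrary to Lemma 3. Suppose both fall. The points $(\alpha_1,\beta_1)$ and $(\alpha_2,\beta_2)$ are inside and their minimum is outside, again contrary to Lemma 3. By symmetry, the remaining case is that attribute 1 rises and attribute 2 falls.

Put $G=\{1,2,3\}$, and denote the anchors for $G$ by $e_1(\beta,\gamma)$, $e_2(\alpha,\gamma)$ and $e_3(\alpha,\beta)$. Note that $e_3(\alpha,\beta)=s_F(\alpha,\beta)_3$. Let

$$\gamma_0=\max\{e_3(\alpha_1,\beta_2),\,e_3(\alpha_2,\beta_3)\}<t,\qquad C=[\alpha_1,\alpha_2]\times[\beta_3,\beta_2]\times[\gamma_0,t].$$

I first show that, relative to $G$, attribute 1 rises and attribute 2 falls on $C$. Since $\alpha_2\le c_1(\beta_3)$, Lemma 2(a, d) shows that $z=s_F(\alpha_2,\beta_3)$ is the top of the box $\{x_1\le\alpha_2,\ x_2=\beta_3\}$. It is therefore the top of the sub-box on which also $x_3=z_3$. Lemma 2(d) now gives $e_1(\beta_3,z_3)\ge\alpha_2$. As $z_3\le\gamma_0$, we get $e_1\ge\alpha_2$ on $C$.

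Likewise $z'=s_F(\alpha_3,\beta_3)$ is the top of $\{x_1=\alpha_3,\ x_2\ge\beta_3\}$, so $e_2(\alpha_3,z'_3)\le\beta_3$. As $z'_3\ge t$, we get $e_2\le\beta_3$ on $C$.

Label the corners of $C$ by three bits, with 0 for a lower endpoint and 1 for an upper endpoint. Write $\sigma_{000},\dots,\sigma_{111}$ for their images under $s_G$. By (5), raising the first bit or lowering the second moves upward in $\sqsubseteq$. Moreover

$$\sigma_{110}\sqsubseteq\sigma_{111},\qquad\sigma_{101}\sqsubseteq\sigma_{100},\tag{6}$$

because $e_3(\alpha_2,\beta_2)\ge t$ and $e_3(\alpha_2,\beta_3)\le\gamma_0$. Thus

$$\sigma_{010}\sqsubseteq\sigma_{110}\sqsubseteq\sigma_{111}\sqsubseteq\sigma_{101},\qquad\sigma_{001}\sqsubseteq\sigma_{101}.$$

On the face $\alpha=\alpha_1$ of $C$, attributes 2 and 3 both fall, the latter because $e_3(\alpha_1,\beta_2)\le\gamma_0$. Lemma 3, applied to the fold on $\{x_1=\alpha_1\}$, gives $\sigma_{010}*\sigma_{001}=\sigma_{000}$. Hence $\sigma_{000}\sqsubseteq\sigma_{101}$.

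By (4), this makes $\sigma_{101}$ the top of the box over the face $\beta=\beta_3$ of $C$. That box contains $\sigma_{100}$, so (6) forces $\sigma_{101}=\sigma_{100}$. But these points have third attributes $t$ and $\gamma_0$. ∎

**Lemma 7** *Let $M=3^d\,d\,\rho(d,7)$ and fix $i$ and $t$. For $p\le q$, the truth of $(p*q)_i\ge t$ is determined by a fixed list of at most $M$ comparisons of the form $p_j\ge r$ or $q_j\ge r$.*

**Proof:** I claim that

$$p*q=\bigvee_{P}\ \bigwedge_{Q:\,Q\cap P=\emptyset}s_{P\cup Q}(p_P,q_Q),\tag{7}$$

where $P$ and $Q$ range over sets of attributes. Let $B_P$ be the box with sides $\{p_j\}$ for $j\in P$ and $[0,q_j]$ otherwise. Monotonicity gives $\operatorname{top}B_P\le p*q$. By Lemma 2(c, a), equality holds for $P=\{j\mid(p*q)_j=p_j\}$. In the same way $s_{P\cup Q}(p_P,q_Q)\ge\operatorname{top}B_P$, with equality for $Q=\{j\notin P\mid(\operatorname{top}B_P)_j=q_j\}$. This proves (7).

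For any $F$, a planar section of $\{u\mid s_F(u)_i\ge t\}$ is a set of the kind treated in Lemma 6, for the fold obtained by fixing the other attributes of $F$. (If $i$ is one of the fixed attributes, the section is empty or full.) By Lemma 5 the whole set has at most $\rho(d,7)$ minimal points. Each contributes at most $d$ comparisons, and there are $3^d$ pairs $(P,Q)$. ∎

**Proof:** (Theorem 1) First let $\Delta$ have two states, and let $h$ be as in Lemma 1. Give $X^2=[0,1]^{2d}$ the fold that applies $*$ in each factor. By (2), $h$ carries this fold to $*$. The set $V=\{h_i\ge t\}$ is a closed upper set. I bound the ladders in its planar sections.

The square underlying such a section carries a fold. Write $h(\alpha,\beta)$ for the restriction of $h$ to it. Apply Lemma 4 to this fold, with $F$ consisting of both coordinates, so that $s_F$ is the identity. Consider one run, numbered $1,\dots,n$, and its rectangle.

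*Both coordinates rise.* By Lemma 3 the fold on the rectangle is $\vee$. If $n\ge3$, then $h(\alpha_2,\beta_2)=h(\alpha_1,\beta_2)*h(\alpha_2,\beta_3)$. Attribute $i$ is at least $t$ on the left and below $t$ in both factors, contrary to (3). So $n\le2$.

*Both coordinates fall.* The fold is $\wedge$. If $n\ge2$, then $h(\alpha_1,\beta_2)=h(\alpha_1,\beta_1)*h(\alpha_2,\beta_2)$ contradicts (3).

*One rises and the other falls.* By symmetry let the first rise. The fold then takes the maximum in the first coordinate and the minimum in the second. Indeed, for two points ordered oppositely in the two coordinates this is (5). For $u\le v$, (5) shows that $(v_1,u_2)$ is the top of $[u,v]$. Consequently

$$h(\alpha,\beta)=p(\beta)*q(\alpha),\qquad p(\beta)=h(\alpha_1,\beta)\ \le\ h(\alpha,\beta_1)=q(\alpha).$$

By the ladder property and Lemma 7, any two of the points $q(\alpha_1)\le\dots\le q(\alpha_n)$ differ on one of $M$ fixed comparisons. Each comparison changes at most once along this sequence. So $n\le M+1$.

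Every ladder therefore has length at most $3M+3$. By Lemma 5, $V$ has at most

$$N(d)=\rho(2d,\,3M+4)$$

minimal points. Their coordinates are the required thresholds.

Now let $\Omega$ be arbitrary. The case of one state is trivial. Otherwise, for $\omega\in\Omega$ apply (1) to the partition $\{\{\omega\},\Omega\setminus\{\omega\}\}$. It gives $\mathcal E(\Delta,f)=h^\omega(f(\omega),y)$, where $h^\omega$ is a two-state operator and $y$ does not depend on $f(\omega)$. Let $T_{\omega j}$ be the thresholds for attribute $j$ of the first argument of $h^\omega$. A change of $f(\omega)$ that preserves these comparisons preserves the truth of $\mathcal E_i\ge t$, whatever the other outcomes are. Changing one state at a time proves the claim. For vacuous belief every $h^\omega$ is $*$. ∎

**Corollary 1** *Under the assumptions of Theorem 1, $\mathcal E_i(\Delta,\cdot)$ is not strictly increasing in both of two input coordinates on any nondegenerate rectangle, the other inputs being fixed.*

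**Proof:** Otherwise let $t$ be its value at the center. By continuity, each first coordinate near the center belongs to a point with value $t$. Choose one that is not a threshold. Lowering it slightly preserves all comparisons but takes the value below $t$. ∎

An agent with scalar outcomes may use the $d$ numbers only as working memory. It encodes outcomes by a continuous nondecreasing map $e:[0,1]\to X$, folds back, and applies an arbitrary function $u$ at the root.

**Corollary 2** *Under the assumptions of Theorem 1, let $W(f)=u(\mathcal E(\Delta,e\circ f))$ for $f\in[0,1]^\Omega$. Every nonempty open set of acts contains an open box on which $W$ depends on at most $d$ states. In particular, if $W$ is strictly increasing in $n$ states on some nonempty open set, then $d\ge n$.*

**Proof:** Let $g(f)=\mathcal E_i(\Delta,e\circ f)$. It suffices to show that every open box $B$ contains an open box on which $g$ depends on at most one state, and to apply this for $i=1,\dots,d$ in turn.

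Assume $g$ is not constant on $B$, and let $t$ be interior to $g(B)$. By Theorem 1, $\{g\ge t\}$ is a union of cells of a finite grid. Both this set and its complement have interior points in $B$, so two adjacent cells lie on opposite sides. Hence there are a state $\omega$ and an open box $R\subseteq B$ with rational corners, meeting both sides, on which the truth of $g\ge t$ depends only on $f(\omega)$.

There are countably many pairs $(\omega,R)$. By Baire's theorem, one pair serves a set of levels dense in some interval. Take two such levels $t_0<t_1$ in that interval. On the nonempty open set $\{f\in R\mid t_0<g(f)<t_1\}$, the value of $g$ is determined by its comparisons with these levels, and so by $f(\omega)$. ∎

## 5 DECOMPOSABLE OPERATORS FOR VACUOUS BELIEF

Theorem 1 is a necessary condition. For vacuous belief, one more axiom yields an exact characterization. The equation $x*z=z$ says that adding the possibility of $x$ to a sure outcome $z$ makes no difference. The axiom says that a deviation makes no difference if none of its one-attribute parts does.

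**Decomposability** If $(x_j,z_{-j})*z=z$ for every $j$, then $x*z=z$.

This holds automatically when $d=1$.

Take nondecreasing functions $\varphi_{ij},\psi_{ij}:[0,1]\to[0,1]$, regarded as labels on the arcs of two networks of attributes. Put

$$\Phi_i(y)=\max_j\varphi_{ij}(y_j),\qquad\Psi_i(y)=\min_j\psi_{ij}(y_j).$$

Let $L(x)$ be the least solution of $y=x\wedge\Phi(y)$, and $U(x)$ the greatest solution of $y=x\vee\Psi(y)$. They exist by Tarski's theorem [16]: a nondecreasing self-map $H$ of a complete lattice has a least fixed point, which lies below every $y$ with $H(y)\le y$. Informally, a credited level $v$ of attribute $j$ lets the agent credit attribute $i$ up to $\varphi_{ij}(v)$. Then $L(x)$ is the part of $x$ that can be credited.

**Definition 3** *The pair of networks is* admissible *if*

*(i) $L$ and $U$ are continuous;*

*(ii) $L(\mathbf 1)$ and $U(\mathbf 0)$ are the same point $a$;*

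*(iii) for each $i$, either $L_i(x)=\min(x_i,a_i)$ for all $x$, or $U_i(x)=\max(x_i,a_i)$ for all $x$.*

**Theorem 2** *A ce operator for vacuous belief has the five properties of section 3 and Decomposability iff there is an admissible pair of networks such that every act with outcome set $A$ has value $\mathcal E_V(A)=E^-(A)+E^+(A)-a$, where*

$$E^-(A)=\Big(a\wedge\bigwedge A\Big)\vee\bigvee_{x\in A}L(x),\qquad E^+(A)=\Big(a\vee\bigvee A\Big)\wedge\bigwedge_{x\in A}U(x).\tag{8}$$

**Proof:** ($\Leftarrow$) The map $L$ is nondecreasing and $Lx\le x\wedge a$. It is also idempotent. Indeed, for $v=L(Lx)\le Lx$ we have $x\wedge\Phi(v)\le x\wedge\Phi(Lx)=Lx$. So $x\wedge\Phi(v)=Lx\wedge\Phi(v)=v$, and hence $Lx\le v$. It follows that $L(x\wedge a)=Lx$. The dual facts hold for $U$.

We have $E^-\le a\le E^+$, and in each attribute one of these inequalities is an equality. For example, suppose $U_i(x)=\max(x_i,a_i)$ for all $x$ and $E_i^+(A)>a_i$. Then $x_i>a_i$ for all $x\in A$, so $E_i^-(A)=a_i$. The other case of (iii) is dual. Therefore

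$$\mathcal E_V(A)\wedge a=E^-(A),\qquad\mathcal E_V(A)\vee a=E^+(A).\tag{9}$$

Invariance, Unanimity, Monotonicity and Continuity are immediate from (8). Write $E^-(A)=b_A\vee w_A$, with $b_A=a\wedge\bigwedge A$ and $w_A=\bigvee_{x\in A}Lx$. Since $\Phi$ preserves finite nonempty maxima,

$$(b_A\vee w_A)\wedge\Phi(w_A)\ \le\ w_A\vee\bigvee_{x\in A}\big(x\wedge\Phi(Lx)\big)=w_A.$$

So $L(E^-(A))\le w_A$, and idempotence gives equality. Thus $L(\mathcal E_V(A))=w_A$. By (9) and distributivity,

$$E^-(\{\mathcal E_V(A_1),\dots,\mathcal E_V(A_m)\})=\bigwedge_k(b_{A_k}\vee w_{A_k})\ \vee\ \bigvee_kw_{A_k}=E^-\Big(\bigcup_kA_k\Big).$$

Together with its dual, this is Sequential consistency.

For Decomposability, suppose $x^j*z=z$ for all $j$, where $x^j=(x_j,z_{-j})$. If $x_j>z_j$, then

$$\min(x_j,\Phi_j(Lz))\le L_j(x^j)\le z_j,$$

so $\Phi_j(Lz)\le z_j$. Hence $(x\vee z)\wedge\Phi(Lz)=Lz$, and $L(x\vee z)\le Lz$. The terms $Lx$ and $Lx^j$ are therefore redundant in $E^-(\{x,z\})$ and $E^-(\{x^j,z\})$. This gives $E_j^-(\{x,z\})=E_j^-(\{x^j,z\})=\min(z_j,a_j)$ for every $j$. With the dual equation, $x*z=z$.

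($\Rightarrow$) Let $*$ be the fold of Lemma 1. Put $a=\mathbf 0*\mathbf 1$, $Lx=\mathbf 0*x$ and $Ux=x*\mathbf 1$. Conditions (i) and (ii) hold for these maps. Let $g_j(x)$ be the anchor of attribute $j$ when all other attributes are fixed at $x$.

By Lemma 2(d), a point $y\le x$ is the top of every axis-parallel segment of $[\mathbf 0,x]$ through it iff $y=x\wedge g(y)$. By Decomposability, such a point is the top of $[\mathbf 0,x]$. Hence

$$Lx\ \text{ is the unique solution of }\ y=x\wedge g(y).\tag{10}$$

The map $L$ is nondecreasing and idempotent, with compact image $S=\{s\mid\mathbf 0\sqsubseteq s\}$. By Lemma 2(b), $*$ equals $\vee$ on $S$. So $S$ is closed under $\vee$, and

$$L(x*y)=Lx\vee Ly.\tag{11}$$

*The formula.* I claim that

$$(x*y)\wedge a=(x\wedge y\wedge a)\vee Lx\vee Ly.\tag{12}$$

Monotonicity gives $\ge$. Suppose the inequality is strict in attribute $i$, and assume $y_i\le x_i$. Then $r=\max(y_i,L_ix)$ is less than both $(x*y)_i$ and $a_i$.

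Put $y'=(r,\mathbf 1_{-i})$, $m=Ly'$ and $z=x*y'$. Since $Lx\le y'$, we have $Lx\le m$, so $Lz=m$ by (11). Also $z_i\ge(x*y)_i>r\ge m_i$. By (10), $m=y'\wedge g(m)$ and $m=z\wedge g(m)$. The first equation gives $m_j=g_j(m)$ for $j\ne i$, and the second gives it for $j=i$. Uniqueness in (10) now yields $m=L\mathbf 1=a$, contrary to $m_i\le r<a_i$.

Induction using (11), (12) and their duals gives (9), and so the formula of the theorem.

*Condition (iii).* Suppose $L_iy<\min(y_i,a_i)$ and $U_ix>\max(x_i,a_i)$ for some $x,y$. By Lemma 2(c), we may set $y_i=1$ and $x_i=0$ without changing $Ly$ or $Ux$. Then (12) gives $(x*y)_i<a_i$, while its dual gives $(x*y)_i>a_i$.

*The networks.* For $s\in S$ put $\hat s=(1,s_{-i})$. Since $s\le L\hat s\le\hat s$, equation (10) gives $L_i\hat s=g_i(s)$. For $s,s'\in S$ we have $\hat s*\hat s'\ge s\vee s'$, so (3) gives $\hat s*\hat s'=\widehat{s\vee s'}$. By (11),

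$$g_i(s\vee s')=\max(g_i(s),g_i(s')).\tag{13}$$

Define $\varphi_{ij}(v)=\min\{g_i(s)\mid s\in S,\ s_j\ge\min(v,a_j)\}$. The set is nonempty because $a\in S$. For $s\in S$, clearly $\Phi_i(s)\le g_i(s)$. If $s^j$ attains the minimum defining $\varphi_{ij}(s_j)$, then $s\le\bigvee_js^j$, and (13) gives the reverse inequality. So $\Phi=g$ on $S$.

By (10), $Lx$ solves $y=x\wedge\Phi(y)$. If $v$ is any solution, then

$$Lv=v\wedge\Phi(Lv)=x\wedge\Phi(v)\wedge\Phi(Lv)=x\wedge g(Lv).$$

Uniqueness gives $Lx=Lv\le v$. So $Lx$ is the least solution. The construction of $\Psi$ is dual. ∎

Admissible pairs are plentiful. Take any continuous $\varphi_{ij}$ for which $y=x\wedge\Phi(y)$ always has a unique solution. This holds if they are contractions, or if the nonconstant arcs form no cycle. Put $a=L\mathbf 1$ and $\psi_{ij}\equiv a_i$. For example, $\Phi(y)=(1,y_1)$ gives

$$\mathcal E_V(A)=\Big(\max_Ax_1,\ \max\big\{\min_Ax_2,\ \max_A\min(x_1,x_2)\big\}\Big).$$

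This agent counts on a good value of the second attribute if it is guaranteed, or if it can occur together with a good value of the first. The sets $\{(0,0),(1,1)\}$ and $\{(0,1),(1,0)\}$ have the same range in each attribute, but their values are $(1,1)$ and $(1,0)$. So the attributewise Range property fails already for $d=2$.

## 6 DISCUSSION

Corollary 2 turns the test proposed in [8] into a lower bound on memory. Expected utility responds strictly to every state of positive probability. The lower Choquet expectation for a possibility distribution with $n$ distinct positive degrees responds strictly to all $n$ states when less plausible states have worse outcomes. In a framework satisfying Assumptions 1 and 2, neither criterion can be computed on state spaces of all sizes by one operator of the kind considered here, whatever $d$ is. Hurwicz's criterion under vacuous belief, with a weight strictly between 0 and 1, attains the bound with $d=2$.

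Theorem 1 fails if ignorance, Continuity or Monotonicity is dropped.

- Without ignorance, expected utility is a counterexample.
- Without Continuity, let $d=1$ and assign $\max A$ if $\min A+\max A\ge1$, and $\min A$ otherwise. This rule for vacuous belief is sequentially consistent, and it reaches level $1/2$ exactly when $\min A+\max A\ge1$.
- Without Monotonicity, take $\mathcal E_V(A)=(\max_Ax_1,\ \max_A(x_1+x_2)-\max_Ax_1)$.

The bound $N(d)$ comes from Ramsey's theorem and is presumably far too large. However, any valid bound is at least $2^{d-2}$. To see this, let $\Phi_1\equiv1$ and $\Phi_i(y)=\max_{j<i}\lambda_{ij}y_j$ for $i>1$. Choose $\lambda_{ij}$ close to $\exp(-(i-j)^2)$, so that the products $\Lambda(P)$ along increasing paths $P$ from $1$ to $d$ are distinct and inserting a vertex increases the product. Let $x$ equal $1$ on $P\setminus\{1\}$ and $0$ off $P$. For small $t>0$, attribute $d$ of $\mathcal E_V(\{\mathbf 0,x\})=Lx$ reaches $t$ iff $x_1\ge t/\Lambda(P)$. The $2^{d-2}$ paths thus give distinct thresholds.

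Decomposability is a real restriction. For $d=2$ the operator

$$\mathcal E_V(A)=\bigwedge A\ \vee\ \big(\max_A\min(x_1,x_2)\big)\mathbf 1$$

has the five properties, but violates it at $z=(0,0)$, $x=(1,1)$. Theorem 1 applies to such operators. I have not classified them.

The scalar theory goes back to Arrow and Hurwicz [1], Fung and Fu [7], and Nehring and Puppe [13]. The formulation (1) and its use at vacuous belief are Giang's [8]. Devillet and Teheux [5] describe the monotone semilattice operations on chains without assuming continuity. Work on nullnorms on lattices [11] assumes the identity $\mathbf 0*x=x$ for $x\le a$, which the example in section 5 violates. Bounds relating dimension to the number of factors needed in a semilattice product, which are close in spirit to Corollary 2, go back to Lawson [12]. Equation (2) is a commutation equation of the kind studied in [15]. Ladders are the order property of model theory, and the swapping argument in Lemma 5 is a standard device from that subject.

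Berton, Doldi and Maggis [2] study scalar evaluations that are consistent for all information structures and obtain state-dependent expected utility under their assumptions. Corollary 1 shows how different the answer is once ignorance is admitted. Threshold descriptions are the starting point of noncompensatory sorting [3], and qualitative possibilistic utility [6] is built on an ordinal scale by design. Here the threshold structure is derived from dynamic consistency.

## 7 CONCLUSION

I have studied folding back with any finite number of propagated values, in frameworks that allow an independent vacuous variable to be adjoined. For unanimous, label-invariant, continuous and monotone operators, sequential consistency forces a threshold structure at every belief, with a number of thresholds per input bounded in terms of the dimension. Gains and losses can be traded off only after the tree has been folded. For vacuous belief, the decomposable operators are exactly those given by an admissible pair of networks. The classification without Decomposability and the true growth of $N(d)$ remain open.
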